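# Optimal Depth and Size of Multicalibrated Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to pursue multicalibration is to add a single ensemble of decision trees to a base predictor, with splits on the base prediction and on group membership. Jin, Ding, Ngo and Wu (2025) show that loss minimization over depth-two ensembles succeeds under a loss saturation assumption. We ask a question that comes before the choice of training objective: how deep and how large must the ensembles be for the class to contain a multicalibrated predictor?

We answer it up to logarithmic factors. For every distribution and base predictor, some ensemble of depth $\tilde O(\alpha^{-1/2})$ is $\alpha$-multicalibrated after rounding. This is the fourth root of the depth given by multicalibration boosting. Conversely, on an explicit distribution with a perfectly calibrated base predictor, every $\alpha$-multicalibrated ensemble has depth $\tilde\Omega(\alpha^{-1/2})$ and $\exp(\tilde\Omega(\alpha^{-1/2}))$ leaves, whatever monotone link and discretization are applied to it. Hence no method that fits one ensemble of polynomial size can have an unconditional multicalibration guarantee.

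## 1 Introduction

Predictions that guide decisions about people should be reliable on many overlapping subpopulations. Multicalibration (Hébert-Johnson et al., 2018) expresses this by asking that
$$\mathbb E[(y-f(x))\,g(x)\mid f(x)=v]\approx 0$$
for each group indicator $g$ and each predicted value $v$. The condition refers to the predictor's own output, so standard algorithms repeatedly feed the current prediction back into a correction step.

Jin et al. (2025) remove this feedback. They fit one ensemble of depth-two trees to the features $(f_0(x),g_1(x),\dots,g_k(x))$, where $f_0$ is a fixed base predictor, and they discretize only for evaluation. Their guarantee assumes that a second fit would barely reduce the loss. They also give an example with constant $f_0$ on which the squared-loss minimizer fails.

That example concerns one member of the class. It leaves open whether a different objective, a link function, or somewhat deeper trees would always succeed. We determine the best error available anywhere in the class.

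**Our results and contributions.** The optimal worst-case multicalibration error of depth-$d$ ensembles is $\tilde\Theta(d^{-2})$. Tildes hide powers of $\log d$, $\log(1/\alpha)$ and $\log\log k$.

- Every instance admits an ensemble of depth $\tilde O(\alpha^{-1/2})$ and size $\exp(\tilde O(\alpha^{-1/2}))$ whose rounding is $\alpha$-multicalibrated. The predictor is deterministic, and its squared loss exceeds that of $f_0$ by at most $\alpha$ (Theorem 4.5). The best previous depth bound we know is $O(\alpha^{-2})$.

- Both bounds are optimal, even if an arbitrary monotone discretization is chosen together with the ensemble (Theorem 5.2). The size bound holds at unlimited depth. On the same instance, two stacked depth-two ensembles of polynomial size predict the label exactly.

- The rate $d^{-2}$ requires the raw ensemble to leave $[0,1]$ on some inputs. Ensembles that never do so have worst-case error $\Omega(d^{-1})$, and averages of $[0,1]$-valued trees have error $\Omega(d^{-1/2})$ (Appendix C).

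## 2 Related works

**Multicalibration and loss minimization.** Globus-Harris et al. (2023) obtain multicalibration by repeated regression on level sets, and Błasiok et al. (2023) obtain it from loss minimization over neural networks of most sizes. Tax et al. (2026) fit tree ensembles in rounds, passing each round's output to the next as a feature. Haimovich et al. (2026) and Globus-Harris and Livni Navon (2026) prove convergence guarantees for this scheme. These results use feedback or composition. We study the single-ensemble class of Jin et al. (2025), for which we know of no earlier lower bound covering all of its members.

**Complexity of multicalibrated predictors.** Correcting a group with error $\alpha$ reduces the squared loss by at least $\alpha^2$. Consequently some function of $O(\alpha^{-2})$ groups, and thus some tree of that depth, is $\alpha$-multicalibrated. Dwork et al. (2023) derive an $\Omega(\alpha^{-2})$ lower bound on black-box calls to the groups from a result of Chen, Chung and Liao (2018). Our upper bound is consistent with it, because the ensemble as a whole reads many more groups than any one path does.

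We borrow two ideas from this literature. The first is the minimax argument that randomizes at a sign change (Foster and Vohra, 1998; Gupta et al., 2022). The second is derandomization with one random seed per low-probability cell (Noarov and Roth, 2026).

**Polynomials on the Boolean cube.** Our test for a single linear form is a two-sided version of a construction of Alman, Chan and Williams (2016), who combine sampling with polynomial approximation. Our test for a maximum adapts the probabilistic polynomial for OR (see Aspnes et al., 1994).

The lower bound uses the fact that multiplication by a low-degree polynomial is banded in the Fourier basis. Aaronson et al. (2021) use this to bound spectral sensitivity by approximate degree, and related operator arguments appear in OpenAI (2026). We need a higher-order version that tolerates an exceptional set, which we remove by counting dimensions as in Aspnes et al. (1994). Srinivasan (2020) proves a related statement about polynomials that vanish on most of a Hamming layer.

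## 3 Preliminaries

An *instance* consists of a distribution $\mathcal D$ on $\mathcal X\times[0,1]$, a base predictor $f_0:\mathcal X\to[0,1]$, and group indicators $\mathbf g=(g_1,\dots,g_k):\mathcal X\to\{0,1\}^k$. The squared loss is $\ell(f)=\mathbb E(f(x)-y)^2$. Logarithms are in base two.

**Definition 3.1 (Multicalibration Error).** For $f:\mathcal X\to[0,1]$ with finite range,
$$\mathrm{MC}(f)=\max_i\sum_v\big|\mathbb E[g_i(x)(y-v)\,\mathbb I\{f(x)=v\}]\big|.$$

This is the metric of Jin et al. Equivalently, $\mathrm{MC}(f)$ is the maximum of
$$\Delta_{i,\xi}(f)=\mathbb E[g_i(x)\,\xi(f(x))\,(y-f(x))]$$
over groups $i$ and functions $\xi$ with values in $[-1,1]$. Values in $\{\pm1\}$ suffice.

**Definition 3.2 (Tree Ensemble).** An *ensemble* is a function $F=f_0+\sum_t t$, where the sum is over finitely many binary decision trees with real leaf values. Each internal node tests either $f_0(x)\ge\theta$ for some $\theta$, or $g_i(x)=1$ for some $i$. The *depth* is the largest depth of a tree. The *size* is the total number of leaves.

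**Definition 3.3 (Discretization).** A *discretization* is a nondecreasing map $\sigma:\mathbb R\to[0,1]$ with finite range. We write $\rho_m$ for rounding to the nearest point of $\{0,1/m,\dots,1\}$.

A polynomial on $\{0,1\}^k$ has *cost* at most $D$ if it has degree at most $D$ and at most $2^D$ monomials. Costs add under products, and summing $N$ polynomials adds at most $\log N$ to the largest cost. A degree-$D$ polynomial in $N$ variables has cost at most $D\log(N+1)$. A monomial of degree $D$ in the groups is a tree of depth $D$ with $D+1$ leaves, so cost controls both depth and size.

**Fact 3.4 (Alman and Williams, 2015, Theorem 1.2).** For every symmetric Boolean function on $N$ bits and every $\epsilon\in(0,1/2]$, there is a random real polynomial of degree $O(\sqrt{N\log(1/\epsilon)})$ that equals the function at each fixed input with probability at least $1-\epsilon$.

## 4 Shallow Ensembles for Multicalibration

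By minimax duality, it is essentially enough to handle one mixture of the constraints $\Delta_{i,\xi}$. A mixture assigns a linear function of the groups to every predicted value, and we should predict a value at which this function is nearly zero. We show that a random polynomial of low degree can find such a value.

A *form* is a function $s(z)=c_0+\sum_i c_iz_i$ on $\{0,1\}^k$ with $\sum_{i\ge0}|c_i|\le1$. Negations and convex combinations of forms are forms.

**Definition 4.1 (Soft Test).** A *query* $(u,\theta,\eta)$ consists of a function $u:\{0,1\}^k\to\mathbb R$, a threshold $\theta$ and a width $\eta>0$. A number $b\in[0,1]$ is a *valid answer* at $z$ if $u(z)\le\theta$ implies $b=0$, and $u(z)\ge\theta+\eta$ implies $b=1$. A random polynomial is an *$\epsilon$-test* for the query if, at each fixed $z$, it is within $\epsilon$ of a valid answer with probability at least $1-\epsilon$.

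**Lemma 4.2.** *For forms $s_1,\dots,s_M$, any $\theta$, and $\eta,\epsilon\in(0,1/2]$, the query $(\max_j s_j,\theta,\eta)$ has an $\epsilon$-test of cost $\eta^{-1/2}\,\mathrm{polylog}(M/\eta\epsilon)$.*

The proof locates each form to within $\sqrt\eta$ by sampling, and approximates the threshold only on that short window. All lemmas in this section are proved in Appendix A.

**Lemma 4.3.** *Let $m\ge4$, and let $s_0\equiv1,s_1,\dots,s_{m-1},s_m\equiv-1$ be forms. Let $S(z,\cdot)$ be the piecewise linear function with $S(z,j/m)=s_j(z)$, extended by constants outside $[0,1]$. There is a random polynomial $P$ of cost $\sqrt m\,\mathrm{polylog}\,m$ such that*
$$\mathbb E_P|S(z,P(z))|=O(m^{-1}\log^3m)\qquad\text{for every }z.$$

The difficulty is that a fractional answer makes a binary search average two roots, and $|S|$ may be large between them. The proof therefore shrinks the height of $S$ in phases. When the height is of order $H$, a fractional answer has probability $\tilde O(1/(mH))$ and causes error $O(H)$.

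To cancel the base predictor, put $M=2m^2$ and
$$e(x)=f_0(x)-\frac1M\sum_{j=1}^M\mathbb I\{f_0(x)\ge j/M\}\in[0,1/M).$$
For every polynomial $P$, the function $e+P(\mathbf g)$ is an ensemble. Write $f_P=\rho_m(e+P(\mathbf g))$.

**Lemma 4.4.** *For every instance and $m\ge4$, there is a finitely supported distribution $\pi$ on polynomials of cost $\sqrt m\,\mathrm{polylog}\,m$ such that $\mathbb E_{P\sim\pi}\Delta_{i,\xi}(f_P)\le O(m^{-1}\log^3m)$ for all $i$ and $\xi$.*

The proof combines Lemma 4.3 with randomized rounding and the minimax theorem. It remains to replace $\pi$ by a single polynomial.

**Theorem 4.5 (Depth $\tilde O(\alpha^{-1/2})$ Suffices).** *For every instance and $\alpha\in(0,1/2)$, there are*
$$d\le\alpha^{-1/2}\,\mathrm{polylog}\big(\alpha^{-1}\log 2k\big),\qquad m=O\big(\alpha^{-1}\log^3(1/\alpha)\big),$$
*and an ensemble $F$ of depth at most $d$ and size at most $2^d$, such that $f=\rho_m\circ F$ satisfies $\mathrm{MC}(f)\le\alpha$ and $\ell(f)\le\ell(f_0)+\alpha$.*

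*Proof.* Add the indicators $\mathbb I\{f_0\ge j/m\}$, $0\le j\le m$, to the groups. These are already permitted splits. There are now $N=(k+m+1)2^{m+1}$ constraints $(i,\xi)$, where $\xi$ is a sign function on the grid. Put $\mu=1/(4m^2\ln N)$.

*Partition the domain.* Starting from $\mathcal X$, split cells recursively. Stop at a cell if its probability is at most $\mu$, and call it *light*. Otherwise, split on a group whose conditional probability lies in $[1/m,1-1/m]$. If there is no such group, stop and call the cell *pure*.

Each final cell is a conjunction of at most $\lceil m\ln(1/\mu)\rceil$ literals. Each has probability at least $\mu/m$, so there are at most $m/\mu$ cells.

*Choose a polynomial on each cell.* On a pure cell $C$, let $P_C$ be the constant $\rho_m(\mathbb E[y\mid C])$. Since $0\le e<1/(2m)$, the predictor $f_{P_C}$ equals this constant. Every group is constant on $C$ outside a set of conditional probability at most $1/m$. So $C$ contributes at most $2\Pr[C]/m$ to any $\Delta_{i,\xi}$.

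If there are light cells, apply Lemma 4.4 to $\mathcal D$ conditioned on their union, and draw $P_C\sim\pi$ independently for each. For a fixed constraint, their contributions are independent, are bounded in absolute value by $\Pr[C]\le\mu$, and have total expectation at most $O(m^{-1}\log^3m)$. By Hoeffding's inequality, the total exceeds its expectation by more than $1/m$ with probability at most $\exp(-1/(2m^2\mu))=N^{-2}$. Fix a draw for which this happens for no constraint.

*Assemble the cells.* Apply Fact 3.4, with error $\mu/m^2$, to the conjunction defining each cell. By a union bound and averaging, we can fix polynomials $B_C$ of degree $O(\sqrt m\log(m/\mu))$ that all agree with the cell indicators outside a set of probability $1/m$. Each involves only the variables of its conjunction.

The polynomial $P=\sum_C B_CP_C$ has cost $\sqrt m\,\mathrm{polylog}(m\log2k)$. Take $F=e+P(\mathbf g)$, so that $f=f_P$. Since $f$ takes values in $[0,1]$, the exceptional set changes each constraint by at most $2/m$. Hence $\mathrm{MC}(f)=O(m^{-1}\log^3m)$ for the enlarged family of groups.

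*Bound the loss.* The added groups include the whole domain, and the average of those with $j\ge1$ is within $1/m$ of $f_0$. Therefore
$$\ell(f_0)-\ell(f)=\mathbb E(f-f_0)^2+2\,\mathbb E[(y-f)(f-f_0)]\ge-4\,\mathrm{MC}(f)-2/m.$$
Taking $m$ to be a large enough multiple of $\alpha^{-1}\log^3(1/\alpha)$ finishes the proof. ∎

## 5 A Matching Lower Bound

The hard instance forces an ensemble to jump between two adjacent layers of a Boolean cube. Two features make this hard to rule out. The ensemble may be arbitrarily large on a few points, and the level sets of the discretization may have wildly different lengths. The following inequality handles both. We write $|z|$ for Hamming weight.

**Lemma 5.1.** *There is a constant $c_0\in(0,1)$ with the following property. Let $q\ge7$ be odd, $n=q^2=2h+1$, and $1\le D\le q$. Let $Q$ be a real polynomial of degree at most $D$ on $\{0,1\}^n$, let $u,J,W\ge0$, and let $E_0,E_1$ be sets with $4D|E_0|+|E_1|<c_02^n/q$. Suppose that*

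- *$|Q(z)|\le W$ for all $z\notin E_0$;*
- *$|Q(z)|\le u$ for all $z\notin E_1$ with $|z|\le h$;*
- *$Q(z)\ge J$ for all $z\notin E_1$ with $|z|=h+1$.*

*Then $J\le32^pu+(8D/q)^pW$ for all integers $1\le p\le D$, and $J\le32^{D+1}u$.*

The proof, in Appendix B, studies iterated commutators of $Q$ with the adjacency matrix of the cube, and treats the exceptional points as a perturbation of low rank.

**The instance.** Given an integer $d\ge2$, set
$$D=2d+6,\qquad q=1024D+1,\qquad n=q^2=2h+1,\qquad r=2\lfloor\log D\rfloor+136.$$
Let $v_a=a/(r+1)$ for $1\le a\le r$, and let $Z=\sum_{j=0}^n1/|2j-n|=O(\log n)$. Let $\nu$ be the equal mixture of two distributions on $\{0,1\}^n$. The first is uniform. The second picks a weight $j$ with probability $1/(Z|2j-n|)$ and then a uniform string of that weight. Generate an example as follows.

1. Draw a *block* $(a,b)$ uniformly from the $R=\binom r2$ pairs $a<b$. Independently draw $z\sim\nu$.
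2. For each $i\le n$, obtain $(w_{i1},w_{i2},w_{i3})$ by applying an independent uniform permutation to $(z_i,0,1)$.
3. Set $x=(a,b,w)$. Set $y=v_a$ if $|z|\le h$, and $y=v_b$ otherwise.

The groups are the blocks and their intersections with the events $\{w_{ij}=1\}$, so $k=R(3n+1)=O(d^2\log^2d)$. The base predictor is $f_0=(v_a+v_b)/2$. By the symmetry of $\nu$, it is exactly calibrated on every block.

**Theorem 5.2 (Depth and Size Lower Bound).** *There is a constant $c>0$ such that, on this instance, every ensemble $F$ with at most $2^d$ leaves deeper than $d$ and every discretization $\sigma$ satisfy*
$$\mathrm{MC}(\sigma\circ F)\ge\frac{c}{d^2\log^4d}.$$
*In particular, this holds for ensembles of depth at most $d$ and any size, and for ensembles of size at most $2^d$ and any depth.*

*Proof.* Let $f=\sigma\circ F$ and $\alpha=\mathrm{MC}(f)$. Suppose that $\alpha<c/(d^2\log^4d)$ for a sufficiently small $c$.

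*Step 1: multicalibration forces accuracy.* Fix a block $B=(a,b)$. Put $\bar z=(2|z|-n)/n$ and $\phi=\mathrm{dist}(f,[v_a,v_b])$. Take $\xi$ to be $1$ below $v_a$, $-1$ above $v_b$, and $0$ in between. The constraint for the group $B$ gives $\mathbb E[\mathbb I_B\,\phi]\le\alpha$.

Next, $\bar z=\frac2n\sum_{i,j}w_{ij}-3$. So $\mathbb I_B\bar z$ is a combination of groups whose coefficients have absolute sum $9$, and $\mathbb E[\mathbb I_B\,\bar z(y-f)]\le9\alpha$.

The product $\bar z(y-f)$ is negative only when $f>v_b=y$ or $f<v_a=y$. In both cases $|y-f|=\phi$. Hence $|\bar z||y-f|\le\bar z(y-f)+2\phi$, and
$$\mathbb E\big[\,|\bar z||y-f|+\phi\;\big|\;B\,\big]\le12R\alpha.$$

*Step 2: restrict to a polynomial.* On $B$, the indicator of each leaf is a conjunction of literals in $w$, or is zero. The permutation of a triple makes any given literal in that triple identically false with probability $1/3$. A leaf that constrains more than $D$ triples therefore survives with probability at most $(2/3)^D$. There are at most $2^d$ such leaves, and $2^d(2/3)^D<0.1$.

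By Markov's inequality, we can fix the permutations so that $F$ becomes a polynomial $Q_{ab}(z)$ of degree at most $D$ and, with $f=\sigma(Q_{ab}(z))$,
$$\mathbb E_{z\sim\nu}\big[\,|\bar z||y-f|+\phi\,\big]\le24R\alpha.\tag{1}$$

*Step 3: bound the exceptional sets.* Let $\delta=1/(2r+2)$ and $I_j=\sigma^{-1}\big([v_j-\delta,v_j+\delta)\big)$ for $1\le j\le r$. Let $E_0$ be the set of $z$ with $Q_{ab}(z)\notin I_a\cup\dots\cup I_b$. Let $E_1$ be the set of $z$ such that either $|z|\le h$ and $Q_{ab}(z)\notin I_a$, or $|z|>h$ and $Q_{ab}(z)\notin I_b$.

We have $\phi\ge\delta$ on $E_0$ and $|y-f|\ge\delta$ on $E_1$. Moreover, every $z$ satisfies
$$\nu(z)\ge\frac1{2\cdot2^n},\qquad \nu(z)|\bar z|\ge\frac1{2Zn\binom nh}\ge\frac1{2Zq\,2^n}.$$
By (1),
$$4D|E_0|+|E_1|\le(8D+2Zq)\,2^n\cdot\frac{24R\alpha}{\delta}=O(\alpha d^2\log^4d)\,\frac{2^n}q<\frac{c_02^n}q.$$
In particular $E_1$ covers neither half of the cube, so $I_a$ and $I_b$ are nonempty. This holds for every block. Thus $I_1,\dots,I_r$ are nonempty consecutive intervals, and $I_2,\dots,I_{r-1}$ are bounded.

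*Step 4: no choice of intervals is possible.* Let $I_a$ be a shortest interval among $I_2,\dots,I_{r-1}$, and let $u$ be its length. We may assume $a\le r/2$. Otherwise, negate all polynomials and intervals, reverse the indices, and complement $z$; this preserves the conclusions of Step 3.

Translate so that $\sup I_a=0$, and put $J_b=\inf I_b$. For $a<b\le r-1$ we have $\sup I_b=J_{b+1}\ge u$. Apply Lemma 5.1 to $Q_{ab}$ with $J=J_b$ and $W=J_{b+1}$. Since $8D/q\le1/128$,
$$J_b\le32^pu+128^{-p}J_{b+1}\quad(1\le p\le D),\qquad J_b\le32^{D+1}u.\tag{2}$$

There are $65$ disjoint nonempty intervals of length at least $u$ between $I_a$ and $I_{a+66}$. So $J_{a+66}>64u$, even when $u=0$. If $J_b>64^pu$ with $1\le p\le D$, then (2) gives
$$J_{b+1}\ge128^pJ_b/2\ge64^pJ_b>64^{2p}u.$$
Repeat this $t=\lfloor\log D\rfloor+1$ times, with $p=1,2,\dots,2^{t-1}$. We reach $b=a+66+t\le r-1$ with $J_b>64^{2^t}u\ge32^{D+1}u$, contradicting (2). ∎

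**Remark 5.3.** The domain is finite, so the theorem covers every nondecreasing link into $[0,1]$, including the logistic function. Unlike the example of Jin et al., it concerns every ensemble in the class, and its base predictor is informative: $\mathrm{Var}(f_0)/\mathrm{Var}(y)=(r-2)/(2r-2)>0.49$.

A single use of feedback removes the obstruction. One stump per group gives the ensemble $F_1=|z|/n$. With $F_1$ as the new base predictor,
$$y=F_1-\frac1n\sum_{j=1}^n\mathbb I\{F_1\ge j/n\}+\sum_{B=(a,b)}\mathbb I_B\cdot\big(v_a+(v_b-v_a)\,\mathbb I\{F_1\ge1/2\}\big),$$
which is a depth-two ensemble of size $O(k)$. One ensemble and two stacked ensembles are therefore separated by a factor $\exp(\tilde\Omega(\sqrt k))$ in size.

## 6 Conclusion

In the worst case, a single tree ensemble needs depth $\tilde\Theta(\alpha^{-1/2})$ and size $\exp(\tilde\Theta(\alpha^{-1/2}))$ to be $\alpha$-multicalibrated. An assumption such as loss saturation is thus unavoidable for one-shot methods of polynomial size, whatever their objective or solver.

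Our results are asymptotic and concern what the class can represent. The constant in Theorem 5.2 is small, so the theorem does not conflict with the good performance that Jin et al. observe. Theorem 4.5 does not show that loss minimization finds the good ensemble. It would be interesting to find a natural objective that does, and to decide whether the bound $\Omega(1/d)$ for ensembles confined to $[0,1]$ is tight.

## A Omitted Proofs in Section 4

### Proof of Lemma 4.2

*One form.* Let $s=\sum_{i\ge0}c_iz_i$, with $z_0=1$. Sample a term that equals $\mathrm{sign}(c_i)z_i$ with probability $|c_i|$, and $0$ with the remaining probability. Its mean is $s$.

Let $\hat s$ and $\tilde s$ be averages of $O(\eta^{-1}\log(1/\epsilon))$ and $O(\eta^{-2}\log(1/\epsilon))$ independent terms, respectively. At each fixed $z$, with probability at least $1-\epsilon/2$,
$$|\hat s-s|\le\sqrt\eta,\qquad|\tilde s-s|\le\eta/4.$$
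Given the sample, $\mathbb I\{\hat s>\theta+\sqrt\eta\}$ and $\mathbb I\{|\hat s-\theta|\le\sqrt\eta\}$ are symmetric functions of the sampled literals, since $-z_i=(1-z_i)-1$. Fact 3.4 gives random polynomials $B_+$ and $B_0$ for them, each with error $\epsilon/4$ and degree $O(\eta^{-1/2}\log(1/\epsilon))$.

Consider the ramp that rises linearly from $0.1$ at $\theta+\eta/4$ to $0.9$ at $\theta+3\eta/4$ and is constant elsewhere. By Jackson's theorem, a polynomial of degree $O(\eta^{-1/2})$ approximates it within $0.1$ on the window $[\theta-3\sqrt\eta,\theta+3\sqrt\eta]$. Compose this with $t\mapsto\Pr[\mathrm{Bin}(K_0,t)>K_0/2]$, where $K_0=O(\log(1/\epsilon))$, and call the result $\psi$. On the window, $\psi$ lies in $[0,1]$, is at most $\epsilon$ up to $\theta+\eta/4$, and is at least $1-\epsilon$ from $\theta+3\eta/4$ on.

We claim that $B_++B_0\,\psi(\tilde s)$ is an $\epsilon$-test. Suppose both estimates are accurate and both polynomials are correct.

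- If $\hat s>\theta+\sqrt\eta$, then $s>\theta$ and the value is $1$.
- If $\hat s<\theta-\sqrt\eta$, then $s<\theta$ and the value is $0$.
- Otherwise $\tilde s$ lies in the window, and $\psi(\tilde s)$ is within $\epsilon$ of a valid answer.

Only sampled variables occur, so the cost is $\eta^{-1/2}\mathrm{polylog}(1/\eta\epsilon)$.

*Several forms.* Let $L=\lceil\log M\rceil$ and $\eta'=\eta/(L+1)$. Fix $z$. For $1\le j\le M$ and $0\le l\le L$, let $b_{jl}$ be any valid answer to $(s_j,\theta+l\eta',\eta')$, and give the pair $(j,l)$ weight $2^{l-L}$.

Let $A$ be the total weight of pairs with $b_{jl}=1$, and $A'$ the total weight of pairs with $b_{jl}\ne0$. For $l\ge1$, $b_{jl}\ne0$ implies $b_{j,l-1}=1$. The pairs with $l=0$ have total weight at most $1$. Hence
$$A\le A'\le1+2A,\qquad A'\le2^{L+1}.$$

Let $K$ be a large enough integer of order $\log(M/\epsilon)$. For $1\le i\le L+2$ and $1\le t\le K$, form a set $R_{it}$ by including each pair independently with probability $2^{-i}$ times its weight. Define
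$$\varphi(a)=(1-a)^2(1-a/K)^{2K},\qquad\Psi(b)=1-\prod_{i,t}\varphi\Big(\sum_{(j,l)\in R_{it}}b_{jl}\Big).$$
We have $\varphi(0)=1$ and $\varphi(1)=0$. Also $0\le\varphi\le1$ on $[0,K]$, because $|1-a|e^{-a}\le1$ for $a\ge0$. We show that $\Psi(b)$ is a valid answer for the maximum with probability at least $1-\epsilon/2$.

- Suppose $A\ge1$. Then $\max_js_j>\theta$ and $A'\le3A$. Choose $i$ with $2^{-i}A'\in(1/4,1/2]$. With probability at least $2^{-i}A(1-2^{-i}A')\ge1/24$, the set $R_{it}$ contains exactly one pair with a nonzero answer, and that answer is $1$. So $\Psi(b)=1$ except with probability $(23/24)^K$.
- Suppose $A<1$. Then no $b_{jL}$ equals $1$, so $\max_js_j<\theta+\eta$. Also $A'<3$, so each set contains more than $K$ nonzero answers with probability at most $2^K/K!$. If no set does, then $\Psi(b)\in[0,1]$. If moreover $\max_js_j\le\theta$, all answers vanish and $\Psi(b)=0$.

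On $[-1,2]^{M(L+1)}$, the polynomial $\Psi$ is Lipschitz in the maximum norm with a constant $\Lambda=\exp(\mathrm{polylog}(M/\epsilon))$. Substitute for each $b_{jl}$ a one-form test with error $\epsilon/(2\Lambda M(L+1))$, drawn independently of the sets. The result is an $\epsilon$-test of the stated cost. ∎

### Proof of Lemma 4.3

Put $\eta=1/m$, $M=2m^2$ and $T=\lceil\log(M+1)\rceil$. The functions $\tau_j=S(\cdot,j/M)$, $0\le j\le M$, are forms. Since $S(z,\cdot)$ is $2m$-Lipschitz, $|\tau_{j+1}-\tau_j|\le\eta$.

*A search procedure.* We first describe a procedure that receives yes/no answers to queries $(u,\theta,\eta)$. At a fixed input $z$, "yes" is *permitted* if $u(z)>\theta$, and "no" is permitted if $u(z)<\theta+\eta$. The query is *ambiguous* if both are permitted.

The procedure maintains an index interval $[a,b]$, initially $[0,M]$. It runs phases $H=1,1/2,1/4,\dots$ as long as $H\ge2T\eta$, and then outputs $a/M$. There are at most $T$ phases. When all answers are permitted, the following invariant holds at the start of phase $H$:
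$$\tau_a\ge0\ge\tau_b,\qquad|\tau_j|\le4H\quad(a\le j\le b).\tag{3}$$

A phase consists of two binary searches. Put $w=H/(2T)\ge\eta$. Step $i\le T$ of either search uses a fresh threshold $\theta_i$, uniform in $[2(T-i)w,(2(T-i)+1)w]$. Thus
$$0\le\theta_i\le H-\eta,\qquad\theta_{i+1}+\eta\le\theta_i.$$

The first search starts from $[a,b]$. At step $i$, it queries the maximum of $-\tau_j$ over the left half of its current interval. It keeps the left half on "yes" and the right half on "no", and ends at a single index $b'$.

Every $j\in[a,b')$ was discarded by a "no", so $\tau_j>-H$. If no answer was "yes", then $b'=b$. Otherwise, the last "yes", at step $i$, certifies an index with $-\tau_j>\theta_i\ge0$. No later "no" can discard that index, because the thresholds decrease by at least $\eta$ per step. In both cases $\tau_{b'}\le0$. Using $\tau_a\ge0$ and the bound on consecutive differences, we also get $\tau_j\ge-H-\eta$ throughout $[a,b']$.

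The second search is the mirror image. It starts from $[a,b']$, queries the maximum of $\tau_j$ over the right half, and keeps the right half on "yes". It ends at an index $a'$ with $\tau_{a'}\ge0$ and $\tau_j\le H+\eta$ throughout $[a',b']$.

The new interval is $[a',b']$. Since $H+\eta\le2H$, it satisfies (3) for $H/2$. At termination, therefore, $|\tau_a|\le8T\eta$.

*Fractional answers.* Draw all thresholds in advance. The procedure is then a binary tree of queries, of depth at most $2T^2$. Given numbers $b_v$ at its nodes, define
$$\Phi(b)=\sum_{\text{leaves}}(\text{output of the leaf})\prod_{v\text{ answered yes}}b_v\prod_{v\text{ answered no}}(1-b_v),$$
where the products run along the path to the leaf. If all $b_v$ are valid answers at $z$, then $\Phi(b)$ is a convex combination of outputs reached by permitted answers.

Follow the procedure at $z$ until its first ambiguous query. If there is none, $|S(z,\Phi(b))|\le8T\eta$. If it occurs in phase $H$, all reachable outputs lie in $[a/M,b/M]$ for the interval held at the start of that phase. Then (3) gives $|S(z,\Phi(b))|\le4H$.

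Until the first ambiguity, the function queried at each step is determined by $z$ and the earlier thresholds. So a given step of phase $H$ is the first ambiguous one with probability at most $\eta/w=2T\eta/H$. Summing over the at most $2T^2$ steps,
$$\mathbb E\sup_{b\text{ valid}}|S(z,\Phi(b))|\le8T\eta+2T^2\cdot8T\eta=O(T^3\eta).$$

*The polynomial.* Obtain $P$ from $\Phi$ by substituting at each node an $\epsilon$-test from Lemma 4.2, with $\epsilon=2^{-10T^2}$. Its cost is $\eta^{-1/2}T^{O(1)}$. Except with probability $2^{2T^2}\epsilon\le\eta$, all tests are within $\epsilon$ of valid answers $b$. In that case
$$|P(z)-\Phi(b)|\le2^{2T^2}\big((1+\epsilon)^{2T^2}-1\big)\le1/M,$$
which changes $S$ by at most $\eta$. Since $|S|\le1$ always, the lemma follows. ∎

### Proof of Lemma 4.4

Fix a distribution $\lambda$ on the finitely many pairs $(i,\xi)$, where $\xi$ is a sign function on the grid. The functions $s_j(z)=\mathbb E_\lambda[\xi(j/m)z_i]$ are forms, and every grid-valued $f$ satisfies
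$$\mathbb E_\lambda\Delta_{i,\xi}(f)=\mathbb E\big[s_{mf(x)}(\mathbf g(x))\,(y-f(x))\big].$$
Since $0\le y\le1$, replacing $s_0$ by $1$ and $s_m$ by $-1$ cannot decrease the right side. Make this replacement, and take $S$ and $P$ from Lemma 4.3. Let $\zeta$ be uniform on $[-1/(2m),1/(2m)]$, independently of $P$.

Fix $(x,y)$ and $P$. Write $z=\mathbf g(x)$ and $u=e(x)+P(z)$, and let $\bar u$ be $u$ clipped to $[0,1]$. The value $f=f_{P+\zeta}(x)=\rho_m(u+\zeta)$ is the unbiased random rounding of $\bar u$ to its neighboring grid points. So $\mathbb E_\zeta S(z,f)=S(z,u)$ and $|f-\bar u|\le1/m$. It follows that
$$\mathbb E_\zeta[S(z,f)(y-f)]\le|S(z,u)|+1/m\le|S(z,P(z))|+2/m,$$
where the last step uses $0\le e<1/(2m^2)$.

Average over $P$ and $(x,y)$. For every $\lambda$, some polynomial $P'=P+\zeta$ of the stated cost has $\mathbb E_\lambda\Delta_{i,\xi}(f_{P'})\le\beta$, where $\beta=O(m^{-1}\log^3m)$ is positive and independent of $\lambda$.

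Now let $P'$ range over all polynomials of that cost. The vectors $(\Delta_{i,\xi}(f_{P'}))_{i,\xi}$ form a bounded set in finite dimension. By the minimax theorem, its closed convex hull contains a point with all coordinates at most $\beta$. Some finite convex combination therefore has all coordinates at most $2\beta$. Linearity extends the bound to $[-1,1]$-valued $\xi$. ∎

## B Omitted Proofs in Section 5

### Proof of Lemma 5.1

We work with complex functions on $\{0,1\}^n$ and the counting inner product. Let $A$ be multiplication by $Q$. Let $U$ be the raising operator, so that $(Uv)(z)$ sums $v$ over the neighbors of $z$ of weight $|z|-1$. The adjacency matrix of the cube is $X=U+U^*$. The $p$-fold commutator of $X$ with $A$ is
$$C_p=\sum_{i=0}^p(-1)^i\binom piX^{p-i}AX^i.$$

*Step 1: $C_p$ is small up to low rank.* The parity character of a set $I$ is an eigenvector of $X$ with eigenvalue $n-2|I|$. In the character basis, $A$ connects only sets whose sizes differ by at most $D$. So $A(t)=e^{\mathrm itX/2}Ae^{-\mathrm itX/2}$ is a matrix-valued trigonometric polynomial of degree at most $D$, and $A^{(p)}(0)=(\mathrm i/2)^pC_p$.

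M. Riesz's interpolation formula (Zygmund, 1959, Chapter X) gives real numbers $c_1,\dots,c_{2D}$ with $\sum|c_l|=D$ such that every trigonometric polynomial $G$ of degree at most $D$ satisfies
$$G'(t)=\sum_{l=1}^{2D}c_l\,G\Big(t+\frac{(2l-1)\pi}{2D}\Big).$$
Apply it $p$ times, entrywise. All nodes are multiples of $\pi/(2D)$, so by periodicity
$$A^{(p)}(0)=\sum_{l=0}^{4D-1}c_{p,l}\,A\Big(\frac{l\pi}{2D}\Big),\qquad\sum_l|c_{p,l}|\le D^p.$$
The matrix $A$ is the sum of a matrix of norm at most $W$ and one of rank at most $|E_0|$. The same holds for each unitary conjugate $A(t)$. Therefore
$$C_p=C'+C'',\qquad\|C'\|\le(2D)^pW,\qquad\operatorname{rank}C''\le4D|E_0|.\tag{4}$$

*Step 2: a large subspace on which $U$ is well conditioned.* We use the standard decomposition of the layers. On layer $j$ we have $U^*U-UU^*=(n-2j)\,\mathrm{Id}$. In particular $U$ is injective on layers $j\le h$. So for $s\le h$, the kernel $K_s$ of $U^*$ in layer $s$ has dimension $\binom ns-\binom n{s-1}$.

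By induction on $j$, the operator $U^*U$ acts on $U^{j-s}K_s$ as the scalar $(j+1-s)(n-j-s)$. For fixed $j\le h$, these scalars are distinct for distinct $s\le j$, so the spaces are orthogonal. For $h-q\le j\le h+1$, set
$$V_j=\bigoplus_{h-3q<s\le h-2q}U^{j-s}K_s.$$
When $h-q\le j\le h$, both $j+1-s$ and $n-j-s$ lie in $[q,4q]$. Thus $U$ maps $V_j$ onto $V_{j+1}$ with singular values in $[q,4q]$, and $U^*$ maps $V_{j+1}$ to $V_j$ with norm at most $4q$. The common dimension of these spaces is
$$\binom n{h-2q}-\binom n{h-3q}=\Big(\sqrt{2/\pi}\,(e^{-8}-e^{-18})+o(1)\Big)\frac{2^n}q.$$
It is positive for every odd $q\ge7$, so it is at least $c_02^n/q$ for an absolute constant $c_0\in(0,1)$.

*Step 3: avoid the exceptional sets.* Fix $1\le p\le D+1$ and let $j=h+1-p\ge h-q$. Impose on $v\in V_j$ the conditions that $C''v=0$ and that $U^iv$ vanishes on $E_1$ for $0\le i\le p$. The vectors $U^iv$ lie in different layers, so these are at most $4D|E_0|+|E_1|<\dim V_j$ linear conditions. Choose a unit vector $v$ satisfying them.

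A walk of length $p$ from layer $j$ to layer $h+1$ rises at every step. Hence
$$\langle U^pv,C_pv\rangle=\sum_{i=0}^p(-1)^i\binom pi\big\langle(U^*)^{p-i}U^pv,\;AU^iv\big\rangle.$$
For $i=p$, the inner product is at least $J\|U^pv\|^2\ge Jq^{2p}$. For $i<p$, we have $|Q|\le u$ on the support of $U^iv$, so the inner product has absolute value at most $u(4q)^{2p}$. Thus
$$Jq^{2p}\le2^pu(4q)^{2p}+|\langle U^pv,C_pv\rangle|.\tag{5}$$
By (4), the last term is at most $(4q)^p(2D)^pW$. Dividing by $q^{2p}$ gives the first inequality of the lemma.

For the second, take $p=D+1$ and identify strings with sets. The entry of $C_p$ from $z$ in layer $j$ to $z'$ in layer $h+1$ is zero unless $z\subset z'$. In that case it equals
$$p!\sum_{z\subseteq z''\subseteq z'}(-1)^{|z''|-|z|}Q(z'').$$
This is a difference of order $D+1$ of a polynomial of degree at most $D$, so it vanishes. The last term of (5) is then zero, and $J\le32^{D+1}u$. ∎

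## C Discussion on Bounded Ensembles

The ensemble of Theorem 4.5 may take very large values on a set of small probability, where $\rho_m$ clips it. A standard coin-distinguishing argument shows that leaving $[0,1]$ is necessary.

**Proposition C.1.** *Let $d\ge1$. In each case below there is an instance on which the bound holds for all such $F$ and all $m\ge2$.*

1. *If $F$ is a convex combination of $[0,1]$-valued trees of depth $d$, then $\mathrm{MC}(\rho_m\circ F)=\Omega(d^{-1/2})$.*
2. *If $F$ is an ensemble of depth $d$ with values in $[0,1]$, then $\mathrm{MC}(\rho_m\circ F)=\Omega(d^{-1})$.*

*Proof.* Fix $\gamma\in(0,1/2)$ and $k=\lceil256/\gamma^2\rceil$. Let $y$ be a fair bit. Given $y$, let $g_1,\dots,g_k$ be independent with $\mathbb E[2g_i-1\mid y]=\gamma(2y-1)$. Add the whole domain as a group, and set $f_0\equiv1/2$.

Write $\mathrm{adv}(f)=\mathbb E[f\mid y=1]-\mathbb E[f\mid y=0]$. The average $\bar g=\frac1k\sum_i(2g_i-1)$ satisfies $\mathbb E|\bar g-\gamma(2y-1)|\le k^{-1/2}\le\gamma/16$. So every $[0,1]$-valued $f$ has
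$$3\,\mathrm{MC}(f)\ge\mathbb E[\bar g\,(y-f)]\ge\frac\gamma2\big(1-\mathrm{adv}(f)\big)-\frac\gamma{16}.$$
Rounding changes a $[0,1]$-valued function by at most $1/4$. Hence $\mathrm{adv}(F)\le1/4$ implies $\mathrm{adv}(\rho_m\circ F)\le3/4$, and so $\mathrm{MC}(\rho_m\circ F)\ge\gamma/48$.

In the first case, each tree reads at most $d$ bits, and each bit contributes $O(\gamma^2)$ relative entropy between the two labels. Pinsker's inequality and linearity give $\mathrm{adv}(F)=O(\gamma\sqrt d)$.

In the second case, the expectation of $F$ under independent bits of bias $t$ is a polynomial of degree at most $d$ that maps $[-1,1]$ into $[0,1]$. Bernstein's inequality bounds its derivative by $O(d)$ on $[-1/2,1/2]$, so $\mathrm{adv}(F)=O(\gamma d)$.

Take $\gamma$ to be a small multiple of $d^{-1/2}$ in the first case and of $d^{-1}$ in the second. ∎
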